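\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
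\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rv}{rv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Frequentist coverage of objective Bayesian multivariate meta-analysis with studies of unequal precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credible regions for the overall mean in the $p$-dimensional elliptical random effects model are studied under the reference prior and the Jeffreys prior, for a fixed number of studies and arbitrary within-study covariance matrices $\bU_i$. Their frequentist behaviour is shown to be decided by one number: the smallest $\kappa\ge1$ such that every study $i$ has $p$ other studies $j$ with $\bU_j\le\kappa\bU_i$. If $\kappa$ is bounded, then any prescribed coverage is reached at a suitable credibility level, uniformly in the design and the parameters, by regions whose volume has the same order as when the between-study covariance matrix is known. If $\kappa$ is unbounded, then no procedure has these two properties, and in the normal model the worst-case coverage of highest posterior density regions is zero at every level. The failure is also described for fixed data. When $m\le p$ studies become exact, the reference posterior concentrates on between-study covariance matrices of rank exactly $\max\{m-1,\lfloor p/2\rfloor\}$, whatever the other studies report.
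\end{abstract}

\section{Introduction}

Noninformative priors are attractive in meta-analysis and in interlaboratory comparisons because the number $n$ of studies is often too small for asymptotic methods. \citet{BB21} derived the Berger and Bernardo reference prior and the Jeffreys prior for the $p$-dimensional random effects model with an elliptically contoured distribution, and proved that both posteriors are proper when $n\ge p+1$. In their simulations, and in those of \citet{BB23}, credible intervals for the overall mean have about the nominal coverage or more. The within-study covariance matrices in these simulations have all their eigenvalues in $[1,4]$. In the hypertension data analysed in both papers, the within-study variances differ by a factor of more than $5000$. Since the two priors are built from these matrices, it is natural to ask which patterns of unequal precision the method can tolerate.

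The evidence that we know of is numerical or concerns other settings. In the univariate model, coverage under these priors was simulated by \citet{Bod17}, \citet{Ham19} and \citet{Mat25}, and \citet{Rov15} documented the difficulties that a few studies of unequal precision cause for frequentist intervals. Without within-study errors, the reference posterior reproduces Hotelling's ellipsoid \citep{GC63}; see \citet{BS08} for further exact matching results. These results rest on a group invariance which is lost in the random effects model. Finite-sample inference by inverting tests was developed by \citet{Mic19} and \citet{Nom20}. The closest theoretical results are those on hierarchical models in which the nonhierarchical Jeffreys prior gives an improper posterior, because it is not integrable near singular covariance matrices \citep{HC96,BST05}. The negative results on the posterior obtained below come from the same singularity, although all posteriors considered here are proper.

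We answer the question in three steps. First, we introduce an index $\kappa$, which is bounded when every study is matched in precision by $p$ others. A bound on $\kappa$ gives uniform control of the coverage and the size of credible regions. The within-study covariance matrices need not commute or be comparable with each other, and the between-study covariance matrix is unrestricted. Second, we show that the condition is necessary, not only for the two priors but for any procedure. Thus the sample size condition $n\ge p+1$ has to hold at every level of precision. Third, we determine what happens to the posterior when at most $p$ studies become very precise. A single such study forces the between-study covariance matrix to lose about half of its rank, at a rate which is polynomial in the precision as soon as $p\ge2$.

Section \ref{sec:model} introduces the model and the index. The characterization is proved in Section \ref{sec:cov} and the loss of rank in Section \ref{sec:rank}. Section \ref{sec:fam} specializes the findings to the normal and $t$ models, Section \ref{sec:emp} evaluates the index for the hypertension data, and Section \ref{sec:sum} concludes. Three lemmas are proved in the appendix (Section \ref{sec:app}).

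\section{Model and noninformative priors}\label{sec:model}

Let $p\ge1$ and $n\ge p+1$ be fixed. The observation matrix $\bX=(\bx_1,\dots,\bx_n)$ has the density
\begin{equation}\label{model}
p(\bX|\bmu,\bPsi)=\prod_{i=1}^n\det(\bSig_i)^{-1/2}\,
f\Big(\sum_{i=1}^n(\bx_i-\bmu)^\top\bSig_i^{-1}(\bx_i-\bmu)\Big),
\qquad \bSig_i=\bPsi+\bU_i .
\end{equation}
The overall mean $\bmu\in\R^p$ and the between-study matrix $\bPsi\ge0$ are unknown. The \emph{design} $\bU=(\bU_1,\dots,\bU_n)$ consists of known positive definite matrices. Inequalities between symmetric matrices refer to the Loewner order.

The true parameters are denoted by $\bmu_0$ and $\bPsi_0$, and $R^2$ is the argument of $f$ in \eqref{model} at these values. Its distribution depends on neither the design nor the parameters. We assume that $f$ is positive, non-increasing and continuously differentiable on $[0,\infty)$, and that $J_i=\E[R^{2i}(f'(R^2)/f(R^2))^2]$ is finite for $i=1,2$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $n$, $p$ and $f$ unless stated otherwise. For numbers or matrices, $a\asymp b$ means $cb\le a\le Cb$.

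For a tuple $\bS=(\bS_1,\dots,\bS_n)$ of positive definite matrices, let $g_{\bS}$ be the operator $\bH\mapsto\sum_i\bS_i^{-1}\bH\bS_i^{-1}$ on the symmetric matrices with the trace inner product, and put
\[
\bW(\bS)=\sum_{i=1}^n\bS_i^{-1},\qquad
\gamma(\bS)=(\det g_{\bS})^{1/2},\qquad
A(\bS)=\det\bW(\bS)\prod_{i=1}^n\det\bS_i .
\]
These functions are homogeneous of degrees $-1$, $-N$ and $q$, where $N=p(p+1)/2$ and $q=(n-1)p$. The first two are non-increasing in each $\bS_i$. The third is non-decreasing, since it is the determinant of the covariance matrix of $(\by_i-\by_1)_{i\ge2}$ for independent $\by_i$ with covariance matrices $\bS_i$. Their values at $(\bPsi+\bU_i)_i$ are written $\bW_{\bPsi}$, $\gamma_{\bPsi}$ and $A_{\bPsi}$, and the subscript $0$ stands for $\bPsi_0$. The variational formula for parallel sums \citep{AD69},
$\ba^\top\bW(\bS)^{-1}\ba=\min\{\sum_i\ba_i^\top\bS_i\ba_i:\sum_i\ba_i=\ba\}$, gives
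\begin{equation}\label{parallel}
\bW(\bS+\bDel)^{-1}\ge\bW(\bS)^{-1}+\bDel/n\qquad\text{for }\bDel\ge0,
\end{equation}
where $\bS+\bDel=(\bS_i+\bDel)_i$.

\subsection{Reference prior, Jeffreys prior and posterior}

By Theorems 1 and 2 of \citet{BB21}, both priors are constant in $\bmu$ and have the form $\pi(\bPsi)=\pi_R(\bPsi)\det(\bW_{\bPsi})^{s/2}$, with $s=0$ for the reference prior and $s=1$ for the Jeffreys prior. Here $\pi_R^2$ is the determinant of the quadratic form
\[
\bH\mapsto 2j_2\langle\bH,g_{\bSig}\bH\rangle+\Big(j_2-\frac14\Big)\Big(\sum_{i=1}^n\tr\bSig_i^{-1}\bH\Big)^2,
\qquad j_2=\frac{J_2}{np(np+2)} .
\]
All results concern both priors. For $s=1$ we assume in addition that $\E(R^p)<\infty$.

By the Cauchy--Schwarz inequality, the ratio of this form to $\langle\bH,g_{\bSig}\bH\rangle$ lies between $2j_2$ and $J_2/(np)-np/4$. The latter number is positive because $R^2f'(R^2)/f(R^2)$ has mean $-np/2$ and is not constant. Hence
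\begin{equation}\label{prior}
\pi(\bPsi)\asymp\gamma_{\bPsi}\det(\bW_{\bPsi})^{s/2}.
\end{equation}

Let $Q_{\bPsi}$ be the minimum over $\bmu$ of the argument of $f$ in \eqref{model}, and let $\tilde\bx_{\bPsi}$ be the minimizer. With $h(u)=\int_{\R^p}f(u+\|\bv\|^2)\,d\bv$ and $\|\bv\|_{\bW}^2=\bv^\top\bW\bv$, completing the square yields
\begin{equation}\label{cond}
\begin{gathered}
p(\bX|\bmu,\bPsi)=A_{\bPsi}^{-1/2}h(Q_{\bPsi})\,\pi(\bmu|\bPsi,\bX),\\
\pi(\bmu|\bPsi,\bX)=\det(\bW_{\bPsi})^{1/2}
f\big(Q_{\bPsi}+\|\bmu-\tilde\bx_{\bPsi}\|^2_{\bW_{\bPsi}}\big)\big/h(Q_{\bPsi}).
\end{gathered}
\end{equation}
The function $h$ is finite, positive and non-increasing. The variable $Q_0\le R^2$ has a density proportional to $u^{q/2-1}h(u)$. Consequently, with $\nu=(q+sp)/2$,
\begin{equation}\label{hint}
h(u)\le C(1+u)^{-q/2}\qquad\text{and}\qquad\int_0^\infty u^{\nu-1}h(u)\,du<\infty .
\end{equation}

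\subsection{Credible regions and the imbalance index}

Posterior probabilities are denoted by $\Pi$. A \emph{credible region} of level $1-\alpha\in(0,1)$ is a measurable family of sets $\cC=\cC(\bX)\subset\R^p$ with $\Pi(\bmu\in\cC|\bX)\ge1-\alpha$, which is shifted by $\ba$ when all $\bx_i$ are shifted by $\ba$. The equal-tailed interval for a component of $\bmu$, regarded as a slab, is an example. A highest posterior density (HPD) region is a credible region with the smallest Lebesgue measure $|\cC|$. The \emph{relative volume}
\[
\rv(\cC)=|\cC|\det(\bW_0)^{1/2}
\]
compares a region, up to a constant, with the confidence ellipsoid available when $\bPsi_0$ is known.

For known $\bPsi_0$, \eqref{model} is a location model. The sampling distribution of $\bmu_0-\bx_1$ given the differences $\bx_i-\bx_1$ then equals the posterior distribution of $\bmu-\bx_1$ \citep{Pit39}. Every credible region therefore satisfies
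\begin{equation}\label{pitman}
\Prob(\bmu_0\in\cC)=\E\,\Pi(\bmu\in\cC|\bPsi_0,\bX)\le\E\min\{1,f(0)\rv(\cC)/h(Q_0)\}.
\end{equation}

The \emph{imbalance index} of the design is
\begin{equation}\label{kappa}
\kappa(\bU)=\min\big\{K\ge1:\ \#\{j:\bU_j\le K\bU_i\}\ge p+1\text{ for every }i\big\}.
\end{equation}
It is computed from the largest eigenvalues of the matrices $\bU_i^{-1}\bU_j$. An invertible linear transformation of the outcomes leaves $\kappa$, coverage probabilities and relative volumes unchanged, and it maps each of the two posteriors to the corresponding posterior.

\section{Coverage of credible regions}\label{sec:cov}

\subsection{Bounded imbalance}

\begin{theorem}\label{th1}
Let $K\ge1$. The following statements hold uniformly over all designs with $\kappa(\bU)\le K$, all $\bmu_0$, all $\bPsi_0\ge0$ and all credible regions $\cC$ of level $1-\alpha$.
\begin{enumerate}
\item[(i)] There is a random variable $B$, bounded in probability, such that $\pi(\bmu|\bPsi_0,\bX)\le B\,\pi(\bmu|\bX)$ for all $\bmu$. Consequently,
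$\Prob(\bmu_0\notin\cC)\le\E\min\{1,\alpha B\}\to0$ as $\alpha\to0$.
\item[(ii)] $\E\,\Pi(\|\bmu-\bmu_0\|_{\bW_0}>M|\bX)\to0$ as $M\to\infty$. In particular, for each $\alpha$ the relative volume of the HPD region is bounded in probability.
\item[(iii)] For each $\alpha$, the coverage $\Prob(\bmu_0\in\cC)$ is bounded away from zero.
\end{enumerate}
\end{theorem}

The hypothesis allows very unequal studies. For $p=2$, three studies with $\bU_i=\diag(1,M)$ and three with $\bU_i=\diag(M,1)$ give $\kappa=1$ for every $M$. In this example the prior mass of any bounded neighbourhood of $\bPsi_0=\bI$ tends to zero as $M\to\infty$. The mass of distant matrices must therefore be bounded relative to the local mass. This is done in part (ii) of the next lemma, which needs no assumption on the design. For tuples with $\bS_i\le\bT_i$ for all $i$, put $D(\bS,\bT)=\det\bW(\bS)/\det\bW(\bT)\ge1$.

\begin{lemma}\label{lem1}
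Let $0<\bS_i\le\bT_i$ for all $i$. Then
\begin{enumerate}
\item[(i)] $\gamma(\bT)\le C\gamma(\bS)/D(\bS,\bT)$;
\item[(ii)] $\displaystyle\int_{\bDel>0}\gamma(\bS+\bDel)\,D(\bS,\bS+\bDel)^{1/4-p/2}\,d\bDel\le C\gamma(\bS)\det\bW(\bS)^{-(p+1)/2}$;
\item[(iii)] if $\kappa(\bS)\le K$, then $A(\bT)\ge cA(\bS)D(\bS,\bT)^p$, where $c$ depends also on $K$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem2}
For a set $G$ of $p+1$ indices let $\bV_G=\sum_{j\in G}(\bx_j-\bar\bx_G)(\bx_j-\bar\bx_G)^\top$, where $\bar\bx_G$ is the mean over $G$. Let $\delta=\min_G\lambda_{\min}(\bW_0^{1/2}\bV_G\bW_0^{1/2})$. Then $\E(\delta^{-c})\le C$ for all designs and parameters.
\end{lemma}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{th1}:]
Constants may depend on $K$. Let $\bSig^0=(\bPsi_0+\bU_i)_i$, so that $\kappa(\bSig^0)\le K$, and put
\[
Z(\bX)=\int\pi(\bPsi)A_{\bPsi}^{-1/2}h(Q_{\bPsi})\,d\bPsi,\qquad
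Z_0=A_0^{-1/2}\gamma_0\det(\bW_0)^{(s-p-1)/2}.
\]

\emph{Lower bound.} The set $\{\bPsi:0<\bPsi-\bPsi_0<\bW_0^{-1}\}$ has volume $c\det(\bW_0)^{-(p+1)/2}$. On this set $\bSig_i^0\le\bSig_i\le2\bSig_i^0$, and hence $p(\bX|\bmu,\bPsi)\ge2^{-np/2}p(\bX|\bmu,\bPsi_0)$. From \eqref{prior} and \eqref{cond} we get
\begin{equation}\label{lower}
\int\pi(\bPsi)p(\bX|\bmu,\bPsi)\,d\bPsi\ge cZ_0h(Q_0)\pi(\bmu|\bPsi_0,\bX),
\qquad Z(\bX)\ge cZ_0h(Q_0).
\end{equation}

\emph{Upper bound.} Let $t(\bPsi)$ be the smallest $t\in\{1,2,4,\dots\}$ such that $\bPsi_0\le t\bSig_i$ for all $i$. If $t=t(\bPsi)\ge2$, there are $i$ and $\ba$ with $\ba^\top\bPsi_0\ba>(t/2)\ba^\top\bSig_i\ba$. Choose a set $G$ of $p+1$ indices $j$ with $\bU_j\le K\bU_i$, so that $\bSig_j\le K\bSig_i$. The Cauchy--Schwarz inequality and the bound $\bW_0^{-1}\ge\bPsi_0/n$, which follows from \eqref{parallel}, give
\[
Q_{\bPsi}\ge\min_{\bmu}\sum_{j\in G}\frac{(\ba^\top(\bx_j-\bmu))^2}{\ba^\top\bSig_j\ba}
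\ge\frac{\ba^\top\bV_G\ba}{K\ba^\top\bSig_i\ba}\ge\frac{\delta t}{2nK}.
\]
Thus $h(Q_{\bPsi})\le h_t$, where $h_1=h(0)$ and $h_t=h(\delta t/(2nK))$ for $t\ge2$.

On the set $\{t(\bPsi)=t\}$ define
\[
\bS_i=\bPsi_0+t\bU_i,\qquad\bT=\bS+t\bPsi,\qquad D_t=D(\bSig^0,\bS),\qquad
D_{\bPsi}=D(\bSig^0,\bT)=D_tD(\bS,\bT).
\]
We have $t\bSig_i\le\bT_i\le2t\bSig_i$. Monotonicity, homogeneity and Lemma \ref{lem1}(iii) imply
\begin{equation}\label{shell}
\gamma_{\bPsi}\le(2t)^N\gamma(\bT),\qquad
A_{\bPsi}\ge ct^{-q}A_0D_{\bPsi}^p,\qquad
\bW_0/D_{\bPsi}\le\bW(\bT)\le\bW_{\bPsi}\le2t\bW_0 .
\end{equation}
We substitute $\bDel=t\bPsi$, whose Jacobian cancels $t^N$, and then apply parts (ii) and (i) of Lemma \ref{lem1}:
\begin{align*}
&\int_{t(\bPsi)=t}D_{\bPsi}^{1/4}\pi(\bPsi)A_{\bPsi}^{-1/2}h(Q_{\bPsi})\,d\bPsi\\
&\quad\le Ct^\nu h_tA_0^{-1/2}\det(\bW_0)^{s/2}D_t^{1/4-p/2}
\int_{\bDel>0}\gamma(\bS+\bDel)D(\bS,\bS+\bDel)^{1/4-p/2}\,d\bDel\\
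&\quad\le Ct^\nu h_tZ_0\,D_t^{1/4-p/2}D_t^{-1}D_t^{(p+1)/2}
=Ct^\nu h_tZ_0D_t^{-1/4}\le Ct^\nu h_tZ_0 .
\end{align*}
Since $h$ is non-increasing, $\sum_{t>M}t^\nu h_t\le C\delta^{-\nu}\int_{c\delta M}^\infty u^{\nu-1}h(u)\,du$ for $M\ge1$. By \eqref{hint}, $Z(\bX)\le CZ_0(1+\delta^{-\nu})$. Together with \eqref{lower}, this gives the density inequality in (i) with
\begin{equation}\label{B}
B=C(1+\delta^{-\nu})/h(Q_0),
\end{equation}
and also
\begin{equation}\label{tight}
\E(D_{\bPsi}^{1/4}|\bX)\le B,\qquad
\Pi(t(\bPsi)>M|\bX)\le B\int_{c\delta M}^\infty u^{\nu-1}h(u)\,du .
\end{equation}
The variable $B$ is uniformly bounded in probability by Lemma \ref{lem2}, because $Q_0$ has a fixed distribution. The equality in \eqref{pitman} completes the proof of (i).

\emph{Part (ii).} Consider the joint distribution of $\bX$ and a posterior draw $(\bmu,\bPsi)$. By \eqref{tight}, $t=t(\bPsi)$ and $D_{\bPsi}$ are uniformly bounded in probability. From $\bSig_i^0\le2t\bSig_i$ we obtain
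\begin{equation}\label{QR}
Q_{\bPsi}+\|\tilde\bx_{\bPsi}-\bmu_0\|^2_{\bW_{\bPsi}}\le2tR^2 .
\end{equation}
The conditional density of $\bv=\bW_{\bPsi}^{1/2}(\bmu-\tilde\bx_{\bPsi})$ is therefore at most $f(\|\bv\|^2)/h(2tR^2)$, and $\bv$ is uniformly bounded in probability. By \eqref{shell}, so is $\|\bmu-\bmu_0\|_{\bW_0}\le D_{\bPsi}^{1/2}(\|\bv\|+\sqrt{2t}\,R)$. The volume of the HPD region is at most that of any ellipsoid with posterior probability at least $1-\alpha$, which gives the second assertion.

\emph{Part (iii).} Choose $M$ such that, with probability at least $1/2$, we have $R^2\le M$ and the set $\{t(\bPsi)\le M,\ \|\bmu-\bmu_0\|^2_{\bW_0}\le M\}$ has posterior probability at least $(1+\alpha)/2$. For such $\bX$, the intersection of this set with $\{\bmu\in\cC\}$ has posterior probability at least $(1-\alpha)/2$. On the intersection, \eqref{cond}, \eqref{shell} and \eqref{QR} give
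\[
\pi(\bmu|\bPsi,\bX)\le\det(\bW_0)^{1/2}\frac{(2M)^{p/2}f(0)}{h(2M^2)},\qquad
\pi(\bmu|\bPsi_0,\bX)\ge\det(\bW_0)^{1/2}\frac{f(4M)}{h(0)} .
\]
Hence $\Pi(\bmu\in\cC|\bPsi_0,\bX)$ is bounded below by a positive constant, and \eqref{pitman} applies.
\end{proof}

\subsection{Unbounded imbalance}

The first converse concerns arbitrary measurable regions, which need be neither Bayesian nor equivariant. The second concerns the coverage of HPD regions alone.

\begin{theorem}\label{th2}
Let $\cU$ be a family of designs on which $\kappa$ is unbounded. Suppose that the regions $\cC_{\bU}(\bX)$ have coverage at least $\beta>0$ for all $\bU\in\cU$, all $\bmu_0$ and all $\bPsi_0>0$. Then, for every $M>0$,
\[
\sup_{\bU\in\cU}\ \sup_{\bmu_0,\,\bPsi_0>0}\Prob\big(\rv(\cC_{\bU})>M\big)\ge\beta .
\]
\end{theorem}

\begin{theorem}\label{th3}
In the normal model, the HPD region $\cC$ of any fixed level satisfies
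\[
\inf_{\bPsi_0>0}\Prob(\bmu_0\in\cC)\to0
\]
along every sequence of designs with $\kappa(\bU)\to\infty$.
\end{theorem}

Both proofs use a reduction to a regression model. For every design there is $\ba\ne\mathbf0$ such that the numbers $u_i=\ba^\top\bU_i\ba$, after relabelling the studies, satisfy
\begin{equation}\label{gap}
u_1\le\dots\le u_n,\qquad u_{p+1}\ge c\,\kappa(\bU)\,u_1 .
\end{equation}
This is trivial if $\kappa=1$. Otherwise, for some $i$ we have $\lambda_{\max}(\bU_i^{-1}\bU_j)\ge\kappa$ for at least $n-p$ indices $j$. We may assume that $\bU_i=\bI$. Let $\bv_j$ be a leading unit eigenvector of $\bU_j$. If $c$ is small, a uniformly distributed unit vector $\ba$ satisfies $(\ba^\top\bv_j)^2\ge c$ for all $j$ with positive probability. Any such $\ba$ gives \eqref{gap}.

We take $\ba^\top\bx_i$ as the first outcome, complete it to a coordinate system, and multiply the other $p-1$ outcomes by $\tau>0$. The resulting design $\bU^\tau$ is equivalent to $\bU$, and $\bU_i^\tau\to\diag(u_i,0,\dots,0)$ as $\tau\to0$. The common scale of the $u_i$ is at our disposal. Write $\bx_i^\top=(y_i,\bz_i^\top)$, $\bmu^\top=(\mu_1,\bzeta^\top)$ and
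\[
\bPsi=\begin{pmatrix}\psi+\bb^\top\bOm\bb&\bb^\top\bOm\\ \bOm\bb&\bOm\end{pmatrix},
\qquad\psi>0,\quad\bOm>0 .
\]
By Scheff\'e's lemma, the distribution of $\bX$ converges in total variation as $\tau\to0$ to that of
\begin{equation}\label{reg}
\bz_i=\bzeta+\bOm^{1/2}\bet_i,\qquad
y_i=\mu_1+\bb^\top(\bz_i-\bzeta)+\sqrt{\psi+u_i}\,\xi_i ,
\end{equation}
where the $(\xi_i,\bet_i)$ have the joint density $f(\sum_i\xi_i^2+\sum_i\|\bet_i\|^2)$. In this limit model $\det\bW_{\bPsi}=n^{p-1}\sum_iw_i/\det\bOm$, where $w_i=1/(\psi+u_i)$. For $p=1$ the quantities $\tau$, $\bz_i$, $\bet_i$, $\bzeta$, $\bb$ and $\bOm$ are absent.

The regression in \eqref{reg} has $p$ coefficients, so it fits the $p$ most precise studies exactly. We combine this observation with a comparison of two indistinguishable models, a familiar device in lower bounds for confidence sets \citep[see, e.g.,][]{Low97}.

\begin{proof}[Proof of Theorem \ref{th2}:]
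By \eqref{gap}, we may take designs with $u_1=1$ and $u_{p+1}\to\infty$. Fix $\psi^*>1$ and put $\bOm=\bI$. Draw $\bmu\sim\mathcal N(\mathbf0,L^4\bI)$ and $\bb\sim\mathcal N(\mathbf0,L^2\bI)$ independently. Let $\Prob_1$ and $\Prob_*$ be the resulting mixtures of \eqref{reg} with $\psi=1$ and $\psi=\psi^*$.

We first show that the distributions of $\bX$ under $\Prob_1$ and $\Prob_*$ merge in total variation when $L\to\infty$ and then $u_{p+1}\to\infty$. Put $\sigma_i=\sqrt{1+u_i}$ and $\sigma_i^*=\sqrt{\psi^*+u_i}$. Almost surely there is a unique affine function $\ell(\bet)=\ell_0+\boldsymbol{\ell}_1^\top\bet$ with $\ell(\bet_i)=(\sigma_i-\sigma_i^*)\xi_i$ for $i\le p$. With $\xi_i^*=(\sigma_i\xi_i-\ell(\bet_i))/\sigma_i^*$, we have under $\Prob_1$
\[
y_i=(\mu_1+\ell_0)+(\bb+\boldsymbol{\ell}_1)^\top\bet_i+\sigma_i^*\xi_i^*,\qquad i=1,\dots,n .
\]
Given all $(\xi_i,\bet_i)$, the shift by $(\ell_0,\boldsymbol{\ell}_1)$ changes the distribution of $(\mu_1,\bb)$ by an amount that vanishes in total variation as $L\to\infty$. Furthermore, $\xi_i^*=\xi_i$ for $i\le p$. For $i>p$, and given the $\bet_j$ and $\xi_1,\dots,\xi_p$, the map $\xi_i\mapsto\xi_i^*$ is affine. It tends to the identity as $u_{p+1}\to\infty$, because $|\sigma_j-\sigma_j^*|\le\sqrt{\psi^*}$ for all $j$ and $\sigma_i^*\to\infty$. The density of $(\xi_i^*,\bet_i)_i$ thus converges almost everywhere to that of $(\xi_i,\bet_i)_i$, and Scheff\'e's lemma proves the claim.

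Next, $\bx_1-\bmu$ is of order $L$ and independent of $\bmu$. Up to a vanishing error in total variation, we may therefore let $\bx_1$, in place of $\bmu$, be the $\mathcal N(\mathbf0,L^4\bI)$ vector that is independent of $\bb$ and the errors. The conditional density of $\bmu$ given $(\bb,\bX)$ is then $\pi(\bmu|\bPsi,\bX)$. Since $\det\bW_{\bPsi}\le n^p/\psi^*$ under $\Prob_*$, we get, uniformly over all regions $\cC$,
\[
\Prob_*(\bmu\in\cC,\ |\cC|\le2M)\le r(\psi^*)+o(1),\qquad
r(\psi^*)=\E\min\Big\{1,\frac{2Mn^{p/2}f(0)}{\sqrt{\psi^*}\,h(Q_0)}\Big\}.
\]

For a fixed design and fixed $L$, the two mixtures formed with $\bU^\tau$ converge in total variation to $\Prob_1$ and $\Prob_*$. We apply the preceding bounds to $\cC_{\bU}$, expressed in the coordinates of $\bU^\tau$, and take limits in the order $\tau\to0$, $L\to\infty$, $u_{p+1}\to\infty$. The coverage assumption shows that the event $|\cC|>2M$ has probability at least $\beta-r(\psi^*)-o(1)$ in the mixture with $\psi=\psi^*$, and hence also in the mixture with $\psi=1$. In the latter, $\det\bW_{\bPsi}>1/4$ with probability tending to one, since its limit as $\tau\to0$ is at least $w_1=1/2$. The supremum in the theorem is therefore at least $\beta-r(\psi^*)$. Finally, $r(\psi^*)\to0$ as $\psi^*\to\infty$.
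\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}:]
Fix $v\in(0,1)$ and choose the scale so that $u_{p+1}=v$. Then $u_1\to0$ by \eqref{gap}. Let $\bmu_0=\mathbf0$ and $\bPsi_0=\bI$ in the coordinates of $\bU^\tau$.

For a fixed design, the matrices $\bPsi+\bU_i^\tau$ are comparable to $\bSig_1=\bPsi+\bU_1^\tau$, with constants that depend on the design but not on $\tau$. The posterior kernel is thus bounded by
\[
C\det(\bSig_1)^{-(n+p+1+s)/2}\exp\Big(-c\sum_i(\bx_i-\bmu)^\top\bSig_1^{-1}(\bx_i-\bmu)\Big).
\]
This normal--inverse Wishart kernel is integrable in $(\bmu,\bSig_1)$ for almost every $\bX$, because $n\ge p+1$. By dominated convergence in these variables, the posterior of $\bmu$ converges in total variation as $\tau\to0$ to its posterior in the limit model \eqref{reg}, which is proper. We study that model first.

In the limit model,
\[
\tr\big[(\bSig_i^{-1}d\bPsi)^2\big]=w_i^2(d\psi)^2+2w_i\,d\bb^\top\bOm\,d\bb+\tr\big[(\bOm^{-1}d\bOm)^2\big].
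\]
The prior density of $(\psi,\bb,\bOm)$ is therefore a fixed power of $\det\bOm$ times
\[
\pi_1(\psi)=\Big(\sum_iw_i^2\Big)^{1/2}\Big(\sum_iw_i\Big)^{(p-1+s)/2}\asymp(\psi+u_1)^{-(p+1+s)/2}.
\]
Put $\bth^\top=(\mu_1-\bb^\top\bzeta,\bb^\top)$. Under the posterior, $(\bzeta,\bOm)$ is independent of $(\bth,\psi)$ and its distribution depends only on the $\bz_i$. The joint distribution of the $\bz_i$ and a posterior draw of $\bzeta$ thus depends on neither the $u_i$ nor $v$.

Let $\bZ$ be the $n\times p$ matrix with rows $(1,\bz_i^\top)$, and let $\bZ_1$ consist of its first $p$ rows. Almost surely $\bZ_1$ is invertible. Let the columns of $\bH$ be an orthonormal basis of the null space of $\bZ^\top$, and put $\bLam=\bH^\top\diag(u_i)\bH$ and $\br=\bH^\top\by$. This null space contains a nonzero vector supported on the first $p+1$ coordinates, and none supported on the first $p$. Hence $c_zv\le\lambda_{\min}(\bLam)\le v$, where $c_z>0$ depends only on $\bZ$. Integrating out $\bth$ shows that the posterior of $\psi$ is proportional to $\pi_1(\psi)\mathcal L(\psi)$, where
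\[
\mathcal L(\psi)=\det(\bI+\psi\bLam^{-1})^{-1/2}
\exp\big(-\tfrac12\br^\top(\psi\bI+\bLam)^{-1}\br\big)\le(1+\psi/v)^{-1/2}.
\]
Given $\bZ$, we have $\br\sim\mathcal N(\mathbf0,\bI+\bLam)$. For fixed $v$, the variable $\br^\top\bLam^{-1}\br$ is therefore bounded in probability along the sequence of designs, and so is $1/\inf_{\psi\le v}\mathcal L(\psi)$. For every $e>0$ the integral $\int_e^\infty\pi_1\mathcal L$ stays bounded, whereas $\int_0^v\pi_1\to\infty$. Thus a posterior draw of $\psi$ tends to zero in probability.

Given $\psi\le v$, the posterior of $\bZ_1\bth$ is normal with covariance matrix $\bZ_1(\bZ^\top\diag(w_i)\bZ)^{-1}\bZ_1^\top\le2v\bI$. Its mean consists of the first $p$ entries of
\[
\by-\diag(\psi+u_i)\bH(\psi\bI+\bLam)^{-1}\br .
\]
Denote the value of this mean at $\psi=0$ by $\bZ_1\hat\bth$. The two vectors differ in norm by at most $\psi(1+c_z^{-1})\|\bLam^{-1}\br\|$, which tends to zero in probability. Hence $\|\bZ_1(\bth-\hat\bth)\|\le\sqrt{2v}\,\chi+o_P(1)$, where $\chi^2$ has the chi-squared distribution with $p$ degrees of freedom.

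Now $\mu_1=(1,\bzeta^\top)\bth$. For each $\beta>0$ there is consequently an $M$, not depending on $v$, such that the set
\[
\big\{\bmu:\ \|\bzeta\|\le M,\ |\mu_1-(1,\bzeta^\top)\hat\bth|\le M\sqrt v\big\}
\]
has expected posterior probability greater than $1-\alpha\beta$ for all designs far enough along the sequence. For each such design this remains true with $\bU^\tau$ if $\tau$ is small. By Markov's inequality, the HPD region then has volume at most $(2M)^p\sqrt v$ with probability at least $1-\beta$. Since $\bW_0\le n\bI$, the density $\pi(\bmu|\bPsi_0,\bX)$ is at most $n^{p/2}$. By \eqref{pitman}, the coverage is at most $\beta+n^{p/2}(2M)^p\sqrt v$. It remains to let $v\to0$ and then $\beta\to0$.
\end{proof}

The three theorems combine into the following characterization. All bounds in it are uniform over the family of designs and over the parameters.

\begin{corollary}\label{cor1}
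For a family $\cU$ of designs and either prior, the following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa$ is bounded on $\cU$.
\item[(b)] For every $\beta<1$ there is a credibility level at which the HPD region has coverage at least $\beta$ and relative volume bounded in probability.
\item[(c)] Some procedure has coverage bounded away from zero and relative volume bounded in probability.
\end{enumerate}
In the normal model they are also equivalent, for any fixed $\alpha\in(0,1)$, to
\begin{enumerate}
\item[(d)] The coverage of the HPD region of level $1-\alpha$ is bounded away from zero.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor1}:]
By Theorem \ref{th1}, (a) implies (b) and (d). Clearly (b) implies (c). Theorem \ref{th2} shows that (c) implies (a), and Theorem \ref{th3} shows that (d) implies (a).
\end{proof}

\section{Posterior in the presence of a few precise studies}\label{sec:rank}

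The unfavourable $\bPsi_0$ in Theorem \ref{th3} changes with the design. We now keep the data fixed and let $m$ of the studies become exact.

\begin{theorem}\label{th4}
Let $1\le m\le p$. Let $\bU_i=\varepsilon\bV_i$ for $i\le m$, where the $\bV_i>0$ and the remaining $\bU_i$ are fixed. Let $\bX$ be fixed, with $\bx_1,\dots,\bx_m$ affinely independent, and put $k=\min\{p-m+1,\lfloor(p+1+s)/2\rfloor\}$. The following statements hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] The posteriors of $(\bmu,\bPsi)$ are tight. Under every weak limit point, almost surely
\[
\operatorname{rank}\bPsi=p-k=\max\Big\{m-1,\Big\lfloor\frac{p-s}2\Big\rfloor\Big\},
\]
and $\bx_1-\bmu,\dots,\bx_m-\bmu$ belong to the column space of $\bPsi$.
\item[(ii)] Every compact set of positive definite matrices with positive volume has posterior probability of exact order $\varepsilon^{k(p+s-k)/2}$ if $2k<p+1+s$, and of exact order $\varepsilon^{k(p+s-k)/2}/\log(1/\varepsilon)$ if $2k=p+1+s$.
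\end{enumerate}
\end{theorem}

The rank does not depend on $n$, on $f$ or on the observed values. It results from a balance between the singularity of the prior and the repulsion of eigenvalues under priors of Jeffreys type, which was discussed by \citet{YB94}. The eigenvectors are handled by the following lemma, proved in the appendix.

\begin{lemma}\label{lem3}
Let $1\le l\le p-1$ and $0<\lambda_1\le\dots\le\lambda_p$. Let $\bF$ be uniformly distributed on the $p\times l$ matrices with orthonormal columns, and put $\omega=\tr(\bF^\top\diag(\lambda_j^{-1})\bF)$. Then $\omega\ge1/\lambda_{p-l+1}$ and
\[
\Prob(\omega\le t)\le C\prod_{j=1}^p\min\{1,t\lambda_j\}^{l/2}\qquad\text{for all }t>0.
\]
If $\lambda_{p-l+1}\ge1$, then also $\Prob(\omega\le p)\ge c\prod_{j=1}^p\min\{1,\lambda_j\}^{l/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th4}:]
Constants may depend on $\bX$ and on the fixed matrices, but not on $\varepsilon\le1$. Put $l=m-1$ and $\bSig=\bPsi+\varepsilon\bI$. Then $\bSig_i\asymp\bSig$ for $i\le m$ and $\bSig_i\asymp\bI+\bSig$ for $i>m$. By \eqref{prior} and \eqref{cond}, the posterior kernel of $\bPsi$ is comparable to
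\begin{equation}\label{kernel}
\det(\bSig)^{-(p+1+s+l)/2}\det(\bI+\bSig)^{-(n-m)/2}h(Q_{\bPsi}).
\end{equation}
Let $\mathbf P$ be the orthogonal projection onto the span of $\bx_2-\bx_1,\dots,\bx_m-\bx_1$, and let $\omega=\tr(\mathbf P\bSig^{-1})$. Keeping only the first $m$ terms of $Q_{\bPsi}$ for the lower bound, and taking $\bmu=\bx_1$ for the upper bound, we find
\begin{equation}\label{omega}
c\,\omega\le Q_{\bPsi}\le C(1+\omega).
\end{equation}

Let $\varepsilon<\lambda_1<\dots<\lambda_p$ be the eigenvalues of $\bSig$. Lebesgue measure is a multiple of $\prod_{i<j}(\lambda_j-\lambda_i)\,d\lambda$ times the Haar measure of the eigenvectors \citep[Theorem 3.2.17]{Mui82}. Let $\E_O$ denote the Haar average. For $l\ge1$, the variable $\omega$ is distributed under it as in Lemma \ref{lem3}. We split according to the smallest $t\in\{1,2,4,\dots\}$ with $\omega\le t$. By \eqref{hint}, \eqref{omega} and Lemma \ref{lem3},
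\[
H(\lambda):=\prod_j\lambda_j^{-l/2}\,\E_O\big[(1+\omega)^{1/4}h(Q_{\bPsi})\big]
\le C\sum_{t\ge1/\lambda_{p-l+1}}t^{1/4-q/2}\prod_j\min\{\lambda_j^{-1},t\}^{l/2}.
\]
We bound the minimum by $2t/(1+\lambda_j)$ for $j\le p-l$, and by $\lambda_j^{-1}$ otherwise. The resulting exponent of $t$ satisfies
\[
\frac14-\frac q2+\frac{l(p-l)}2\le-\frac{l(l+1)}2=-\sum_{j>p-l}(p+1-j),
\]
because $q\ge p^2\ge l(p+1)+1$. Summing the geometric series gives
\begin{equation}\label{Hbound}
H(\lambda)\le C\prod_{j\le p-l}(1+\lambda_j)^{-l/2}\prod_{j>p-l}\lambda_j^{-l/2}\min\{1,\lambda_j\}^{p+1-j}.
\end{equation}
For $l=0$ we have $\omega=0$, and \eqref{Hbound} is trivial.

Put $a_j=j-(p+1+s)/2$ and
\[
\phi_j(\lambda)=\begin{cases}
\lambda^{a_j-1},&\lambda<1,\ j\le k,\\
\lambda^{-1/2},&\lambda<1,\ j>k,\\
\lambda^{-3/2},&\lambda\ge1 .
\end{cases}
\]
We claim that the kernel \eqref{kernel}, multiplied by $(1+\omega)^{1/4}$, induces an eigenvalue density of at most $C\prod_j\phi_j(\lambda_j)$. To see this, use \eqref{Hbound} and $\prod_{i<j}(\lambda_j-\lambda_i)\le\prod_j\lambda_j^{j-1}$, and collect the powers of $\lambda_j$. For $\lambda_j\ge1$ the exponent is $a_j-1-(n-1)/2\le-3/2$. For $\lambda_j<1$ and $j\le p-l$ it is $a_j-1$, which is at least $-1/2$ if $j>k$. For $\lambda_j<1$ and $j>p-l$ it is $(p-1-s-l)/2\ge-1/2$. This proves the claim.

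Let $I_j=\int_\varepsilon^\infty\phi_j$. For $j\le k$ we have $a_j\le0$. For small $\varepsilon$, $I_j\asymp\varepsilon^{a_j}$ if $a_j<0$, and $I_j\asymp\log(1/\varepsilon)$ if $a_j=0$. For $j>k$ we have $I_j\asymp1$.

For a matching lower bound on the integral of \eqref{kernel}, restrict $\lambda_j$ to $[4^j\varepsilon,2\cdot4^j\varepsilon]$ for $j\le k$ and to $[4^j,2\cdot4^j]$ for $j>k$. If $a_k=0$, let $\lambda_k$ range over $[4^k\varepsilon,1]$ instead. For small $\varepsilon$, consecutive eigenvalues in this box have ratio at least two, so that $\prod_{i<j}(\lambda_j-\lambda_i)\ge c\prod_j\lambda_j^{j-1}$. By \eqref{omega} and, if $l\ge1$, the last part of Lemma \ref{lem3}, we also have $\prod_j\lambda_j^{-l/2}\E_Oh(Q_{\bPsi})\ge c$ there. The integral over the box is thus at least $c\prod_jI_j$.

The normalizing constant is therefore of exact order $\prod_jI_j$. Since $\sum_{j\le k}a_j=-k(p+s-k)/2$, and \eqref{kernel} is bounded above and below on compact sets of positive definite matrices, (ii) follows.

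Moreover, the posterior density of the eigenvalues is at most $C\prod_j\phi_j/I_j$. Hence $\lambda_1,\dots,\lambda_k$ tend to zero in posterior probability, while $\lambda_{k+1},\dots,\lambda_p$ are tight in $(0,\infty)$. This gives the rank. The posterior mean of $(1+\omega)^{1/4}$ is bounded, so $Q_{\bPsi}$ is tight. By \eqref{cond}, so is $\sum_i(\bx_i-\bmu)^\top\bSig_i^{-1}(\bx_i-\bmu)$. For large $M$, the inequalities $(\bx_i-\bmu)(\bx_i-\bmu)^\top\le M\bSig$, $i\le m$, therefore hold with posterior probability close to one, uniformly in $\varepsilon$. They imply that $\bmu$ is tight. They also define a closed set of pairs $(\bmu,\bSig)$, so they pass to weak limits and give the assertion about the column space.
\end{proof}

\begin{corollary}\label{cor2}
For the designs of Theorem \ref{th4}, assume that $\lfloor(p-s)/2\rfloor<m\le p$. Then the coverage of the HPD region of any fixed level tends to zero as $\varepsilon\to0$, for every fixed $\bmu_0$ and $\bPsi_0>0$.
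\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor2}:]
The limiting rank is $m-1$, so the column space of $\bPsi$ is spanned by the differences $\bx_i-\bx_1$, $i\le m$. Every limit of the posteriors of $\bmu$ is thus carried by the affine hull of $\bx_1,\dots,\bx_m$, which is a closed null set. By tightness, $|\cC|\to0$ for almost every $\bX$. The distribution of $\bX$ converges in total variation to an absolutely continuous distribution, and $\bW_0\le n\bPsi_0^{-1}$. Hence $\rv(\cC)\to0$ in probability, and \eqref{pitman} applies.
\end{proof}

In a bivariate meta-analysis, two very precise studies therefore drive the coverage to zero under the reference prior, however many other studies are present. Under the Jeffreys prior one study suffices. In that case the limiting rank is zero, the posterior of $\bmu$ tends to the point mass at $\bx_1$, and the equal-tailed intervals for both components shrink to points.

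\section{Normal and $t$ multivariate random effects models}\label{sec:fam}

The normal generator $f(u)\propto e^{-u/2}$ satisfies all our assumptions. So does the $t$ generator $f(u)\propto(1+u/d)^{-(np+d)/2}$, for every $d>0$ under the reference prior and for $d>p$ under the Jeffreys prior.

In these two models $h(u)$ is proportional to $e^{-u/2}$ and to $(1+u/d)^{-(q+d)/2}$, respectively, so $1/h(Q_0)$ has a finite moment of some positive order. By \eqref{B}, Lemma \ref{lem2} and H\"older's inequality, $\E(B^c)\le C$ for some $c\in(0,1]$. Theorem \ref{th1}(i) then takes the form
\[
\Prob(\bmu_0\notin\cC)\le C\alpha^c
\]
for all credible regions, all parameters and all designs with $\kappa\le K$. The constants depend only on $n$, $p$, $K$ and $d$.

\section{Empirical illustration}\label{sec:emp}

The simulation designs of \citet{BB21} have $\kappa\le4$. We evaluate the index for the ten hypertension studies of \citet{Jac13}, with $p=2$, as listed in Table 1 of \citet{BB21}. Put $\Lambda_{ij}=\lambda_{\max}(\bU_i^{-1}\bU_j)$.

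Studies 5 and 10 are the most precise. For every other $i$, both $\Lambda_{i,5}$ and $\Lambda_{i,10}$ are smaller than 2. For these two studies we obtain
\[
\Lambda_{5,10}\approx2.8,\qquad\Lambda_{5,4}\approx4.7,\qquad
\Lambda_{10,5}\approx1.6,\qquad\Lambda_{10,4}\approx6.3,
\]
while $\Lambda_{10,j}\ge(0.11/0.04)^2>7.5$ for $j\notin\{4,5,10\}$. Hence $\kappa\approx6.3$, although the variances for systolic blood pressure in studies 3 and 5 differ by the factor $(10.31/0.14)^2>5000$. In terms of $\kappa$, these data are close to the simulated designs. The reason is that the three most precise studies are of similar precision.

\section{Summary}\label{sec:sum}

A proper objective posterior is guaranteed by $p+1$ studies in total. Uniform frequentist reliability requires, in addition, that each study be matched in precision by $p$ others. Under this condition the reference prior and the Jeffreys prior give regions with controlled coverage and with the order of volume attainable when the heterogeneity is known. Without it, no procedure does. When at most $p$ studies become exact, the posterior concentrates on singular between-study matrices, whose rank is determined by $p$, the number of these studies and the prior.

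The results have three limitations. They hold for fixed $n$ and $p$, and the constants are not numerically useful; in particular, we do not claim that a $95\%$ credible region has $95\%$ coverage. Theorem \ref{th3} is proved only for the normal model, whereas Theorems \ref{th1}, \ref{th2} and \ref{th4} cover the elliptical class of Section \ref{sec:model}. Finally, the statements about vanishing coverage concern joint regions, and we obtain them for single components only when the limiting rank is zero.

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem1}:]
Write $\bW=\bW(\bS)$. It is the sum of the matrices $\be\be^\top$, where $\be$ runs over the $np$ columns of $\bS_1^{-1/2},\dots,\bS_n^{-1/2}$. By the Cauchy--Binet formula, $p$ of these columns form a matrix $\bE=(\be_1,\dots,\be_p)$ with $(\det\bE)^2\ge\binom{np}{p}^{-1}\det\bW$. Since $\bE\bE^\top\le\bW$, it follows that
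\begin{equation}\label{E}
c\bI\le\bE^\top\bW^{-1}\bE\le\bI .
\end{equation}
Put $\bM=\bE^\top\bW(\bT)^{-1}\bE$, so that $\det\bM\asymp D(\bS,\bT)$. We first prove that
\begin{equation}\label{key}
\gamma(\bT)/\gamma(\bS)\le C\Big(\det\bM\prod_{j=1}^pM_{jj}\Big)^{-1/2}.
\end{equation}

Let $g_E$ be the operator with quadratic form $\sum_j(\be_j^\top\bH\be_j)^2$. The quadratic form of $g_{\bS}$ is the sum of the squared entries of all matrices $\bS_i^{-1/2}\bH\bS_i^{-1/2}$, so $g_{\bS}\ge g_E$. Also $g_{\bS}\ge g_{\bT}$. Therefore
\[
\frac{\det g_{\bS}}{\det g_{\bT}}\ge2^{-N}\frac{\det(g_{\bT}+g_E)}{\det g_{\bT}}
=2^{-N}\det(\bI+\mathbf\Gamma),\qquad
\Gamma_{jl}=\langle\be_j\be_j^\top,g_{\bT}^{-1}(\be_l\be_l^\top)\rangle .
\]
The operator $g_{\bT}$ is bounded above by $\bH\mapsto\bW(\bT)\bH\bW(\bT)$, since the cross terms $\tr(\bT_i^{-1}\bH\bT_j^{-1}\bH)$ are nonnegative. Taking inverses gives $\mathbf\Gamma\ge\bM\circ\bM$, where $\circ$ is the entrywise product. Oppenheim's inequality states that $\det(\mathbf A\circ\mathbf B)\ge\det\mathbf A\prod_jB_{jj}$ for positive semidefinite $\mathbf A$ and $\mathbf B$ \citep[Section 7.8]{HJ13}. This proves \eqref{key}.

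(i) Apply Hadamard's inequality $\prod_jM_{jj}\ge\det\bM$ in \eqref{key}.

(ii) Take $\bT=\bS+\bb\bb^\top$ with $\bb\in\R^p$, and put $\by=\bE^\top\bb$. By \eqref{parallel} and \eqref{E}, $\bM\ge c(\bI+\by\by^\top)$. Since $\bE$ does not depend on $\bb$, \eqref{key} yields
\begin{multline}\label{step}
\int_{\R^p}\frac{\gamma(\bS+\bb\bb^\top)}{\gamma(\bS)}\,D(\bS,\bS+\bb\bb^\top)^{1/4}\det\bW(\bS)^{1/2}\,d\bb\\
\le C\int_{\R^p}(1+\|\by\|^2)^{-1/4}\prod_{j=1}^p(1+y_j^2)^{-1/2}\,d\by\le C .
\end{multline}
The last integrand is at most $\prod_j(1+y_j^2)^{-1/2-1/(4p)}$, which is integrable.

Now let $\bS^{(a)}=\bS+\sum_{j\le a}\bb_j\bb_j^\top$ for $a=0,\dots,p+1$, and put $\bDel=\sum_{j\le p+1}\bb_j\bb_j^\top$ and $D=D(\bS,\bS+\bDel)$. The constant in \eqref{step} does not depend on the tuple. We may therefore apply \eqref{step} successively to $\bb_{p+1},\dots,\bb_1$, with the tuples $\bS^{(p)},\dots,\bS^{(0)}$. The ratios telescope, and we obtain
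\[
\int\frac{\gamma(\bS+\bDel)}{\gamma(\bS)}\,D^{1/4}\prod_{a=0}^p\det\bW(\bS^{(a)})^{1/2}\,d\bb_1\cdots d\bb_{p+1}\le C .
\]
Since $\det\bW(\bS^{(a)})\ge\det\bW/D$ for $a=1,\dots,p$, the product is at least $\det(\bW)^{(p+1)/2}D^{-p/2}$. For $r\ge p$, the image of Lebesgue measure on the $p\times r$ matrices under $\mathbf B\mapsto\mathbf B\mathbf B^\top$ is a multiple of $\det(\bDel)^{(r-p-1)/2}d\bDel$ \citep[Theorem 2.1.14]{Mui82}. For $r=p+1$ it is a multiple of Lebesgue measure, and (ii) follows.

(iii) Draw an arrow from $i$ to $j$ whenever $\bS_j\le K\bS_i$. Call a strongly connected component of this graph terminal if no arrow leaves it. By \eqref{kappa}, each terminal component has at least $p+1$ elements. Hence there are disjoint sets $G_0,\dots,G_p$, each of which meets every terminal component. From any index $i$, a path of length less than $n$ leads to some $j\in G_a$, and then $\bS_i^{-1}\le K^n\bS_j^{-1}$. Thus $\bW(\bS)\le nK^n\sum_{j\in G_a}\bS_j^{-1}$. The monotonicity of $A$, applied to the subtuples indexed by $G_a$, gives
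\[
\prod_{j\in G_a}\frac{\det\bT_j}{\det\bS_j}
\ge\frac{\det\sum_{j\in G_a}\bS_j^{-1}}{\det\sum_{j\in G_a}\bT_j^{-1}}
\ge(nK^n)^{-p}D(\bS,\bT).
\]
We multiply over $a=0,\dots,p$ and use $\det\bT_j\ge\det\bS_j$ for the remaining indices. This shows that $\prod_j\det\bT_j/\det\bS_j\ge cD(\bS,\bT)^{p+1}$, which is (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}:]
In the normal model, the covariance matrix of $\bW_0^{1/2}\bx_j$ is at least $\bI$. This vector can thus be represented as a standard normal vector plus an independent one. Taking $p$ orthonormal contrasts within $G$, we can write $\bW_0^{1/2}\bV_G\bW_0^{1/2}=\bY\bY^\top$, where $\bY$ is a $p\times p$ standard normal matrix plus an independent matrix.

A crude form of the bound of \citet{SST06} for such matrices suffices. The smallest singular value of $\bY$ is at least $p^{-1/2}$ times the smallest distance from a column to the span of the other columns. Conditionally on everything except the standard normal part of that column, the distance is at most $u$ with probability at most $u$. A union bound gives $\Prob(\delta\le t)\le C\sqrt t$, and hence $\E(\delta^{-1/4})\le C$.

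For a general $f$, let $\delta_N$ and $R_N$ be the values of $\delta$ and $R$ for a normal sample with the same design and parameters. Multiplying its deviations from $\bmu_0$ by $R/R_N$, with $R$ independent of the sample, produces a sample from \eqref{model}. So $1/\delta$ is distributed as $\delta_N^{-1}R_N^2R^{-2}$. Each factor has a uniformly bounded moment of order $1/4$, the last one because $f$ is bounded. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}:]
The column space of $\bF$ contains a unit vector supported on the first $p-l+1$ coordinates, so $\omega\ge1/\lambda_{p-l+1}$. Write $\bF=\bG(\bG^\top\bG)^{-1/2}$, where $\bG$ is a $p\times l$ standard normal matrix. Then $\bF$ and $\bG^\top\bG$ are independent. In terms of the rows, $\omega=\sum_j\|\bF_j\|^2/\lambda_j$.

On the event $\{\omega\le t,\ \bG^\top\bG\le\bI\}$ we have $\|\bG_j\|^2\le\|\bF_j\|^2\le t\lambda_j$ for all $j$. Since the rows $\bG_j$ are independent and $\Prob(\|\bG_j\|^2\le u)\asymp\min\{1,u\}^{l/2}$, the upper bound follows.

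For the lower bound, consider the event that $\|\bG_j\|^2\le\lambda_j$ for $j\le p-l$ and that the last $l$ rows of $\bG$ form a matrix whose smallest singular value is at least one. Its probability is at least $c\prod_j\min\{1,\lambda_j\}^{l/2}$. On this event $\bG^\top\bG\ge\bI$, so $\|\bF_j\|^2\le\lambda_j$ for $j\le p-l$. For the other rows $\|\bF_j\|^2\le1\le\lambda_j$. Hence $\omega\le p$.
\end{proof}

\end{document}
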